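# Unstable Backups for Fast Model Predictive Shielding: Tight Bounds for a Double Integrator with Limited-Range Backup Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Model Predictive Shielding (DMPS) plans through states from which a fixed *backup policy* can stop safely. This paper determines the cost of that restriction for a planar double integrator among static obstacles, when both planner and backup are chosen optimally. Let $V$ be the top speed of a safe reference motion, in units where its clearance and the acceleration limit equal one. We consider backups that sense obstacles up to distance $V$. Any library of polynomially many stable backups is slower than the reference by a factor $\Omega(\sqrt{V/\log V})$ on some task. Recovery regret, measured against the unrestricted optimum, can then be arbitrarily close to its maximum at every planning horizon. In contrast, one Lipschitz backup that senses no obstacles, obtained by adding a sine wave to braking, admits shielded trajectories within a factor $1+\varepsilon$ of the reference time, plus two steps. We give matching bounds between these extremes in terms of the backup's expansion rate and a small robustness margin. For polynomial-size libraries, constant slowdown requires both exponentially diverging rollouts and exponentially small margins.

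## 1 Introduction

Provably safe reinforcement learning requires an agent to avoid failure throughout training and deployment. Model Predictive Shielding (MPS) [1] enforces this by admitting only *recoverable* states, from which a simulated backup policy reaches a safe equilibrium. Banerjee, Rahmani, Biswas and Dillig [2] observed that executing such a backup obstructs the task. Their DMPS algorithm plans its recovery actions instead, and they give an $O(\gamma^n)$ bound on its *recovery regret* for discount $\gamma$ and planning horizon $n$.

However, the backup still decides which states the planner may use. A longer horizon does not enlarge this set, so further improvement must come from the backup. DMPS also changes what a good backup is. A backup that is mostly simulated need not behave well from typical states. It only needs to produce safe rollouts from states that the planner can select.

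Motivated by this observation, we optimize over backups for double-integrator navigation, one of the settings of [2], with static obstacles. We find that stability is what makes a limited-range backup costly. A fast agent passes many obstacles before it stops, and its stopping maneuver must make the right choice at each one. A stable backup offers too few distinct maneuvers. An unstable backup can offer exponentially many, and the planner can choose among them through small changes in velocity.

To summarize, we make three contributions. They concern backups with sensing range at most $V$ and control period at most $\sqrt V$.

First, we prove a lower bound on the travel time of every shielded trajectory (Theorem 4.1), and deduce a recovery regret that no planning horizon removes (Corollary 4.2).

Second, we construct obstacle-blind backups under which fast shielded trajectories exist on every task, including one backup that is nearly lossless (Theorem 5.1).

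Lastly, we show that the bounds match (Theorem 5.2). Suppose that rollouts separate by a factor at most $K(1+t)e^{\lambda t}$ in time $t$, and that visited states must remain recoverable under perturbations of size $\eta$. For large $V$, $K\ge V$, $\eta\le V^{-2}$ and at most $V$ backups, the optimal worst-case slowdown is

$$
\Theta\left(\max\left\{1,\ \sqrt{\frac{V}{\ln(1/\eta)}},\ \min\left\{\sqrt{\frac{V}{\ln K}},\ \frac1\lambda\right\}\right\}\right).
$$

## 2 Related Work

***Safety Filters.*** Oh et al. [3] prove that a least-restrictive filter preserves optimal safe performance. That filter uses the maximal controlled-invariant safe set of the environment. Kim et al. [4] compare backup-based filters through set inclusions and note that all of them inherit conservatism from the backup. We quantify how much of this conservatism is unavoidable.

***Backup Libraries.*** Emergency maneuver libraries [5] and time-varying backups [6] enlarge the recoverable set. The closest result to ours is the completeness theorem of Kim et al. [7]: a library contains a safe rollout if it approximates all admissible rollouts to within the available clearance. That is a sufficient condition at one state. We bound the travel time of entire trajectories from both sides, and show that one unstable policy can replace an exponentially large stable library. We know of no earlier bounds of this kind.

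***Speed Limits.*** Karaman and Frazzoli [8] and Choudhury et al. [9] study the speeds at which collision-free motion through random forests is possible. Majumdar et al. [10] bound performance by the information a sensor supplies. In our examples, fast safe motion exists and the planner knows the whole map. The loss comes entirely from the recoverability test.

***Entropy and Chaos.*** Counting distinguishable orbits with a fine grid is classical [11], and counting control signals underlies invariance entropy [12]. Steering chaotic systems by small perturbations is due to Ott, Grebogi and Yorke [13]. Hayes, Grebogi and Ott [14] used this idea to write messages into orbits. Our backup adapts the climbing sine map [15], and our orbit selection uses error feedback as in sigma-delta quantization.

## 3 Preliminaries

***MDP.*** Throughout, $|\cdot|$ is the maximum norm. The agent obeys $\ddot x=u$ in $\mathbb R^2$ with $|u|\le1$. Each action is held for a control period $h$, so a state $s=(x,v)$ moves to

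$$(x+hv+h^2u/2,\ v+hu).$$

Collisions are checked along the continuous path.

***Tasks.*** A *$V$-task* consists of a closed obstacle set $O$, a goal $g$, a duration $T\ge1$ and a $C^1$ *reference* $Y:\mathbb R\to\mathbb R^2$ such that:

- $Y=0$ on $(-\infty,0]$ and $Y=g$ on $[T,\infty)$;
- $|Y'|\le V$ and $Y'$ is $1$-Lipschitz;
- $Y$ stays at distance at least $1$ from $O$.

The agent starts at rest at the origin and *arrives* at the first sampled state with $|x-g|\le1$. In physical units, $V=v_{\max}/\sqrt{a_{\max}\cdot\text{clearance}}$.

***Shields.*** A *shield* consists of a period $0<h\le\sqrt V$, a recovery horizon $N$ and $k$ deterministic backup policies. It may depend on $V$ but not on the task. It has *range* $r$ if each backup is a function of the state and of $O\cap\{y:|y-x|\le r\}$. A backup that accepts a $b$-bit parameter from the planner counts as $2^b$ backups.

Let $x^\beta(t;s)$ be the position at time $t$ when backup $\beta$ is run from $s$, ignoring collisions. A state is *recoverable* if some backup brings it to rest within $N$ steps without collision. This test uses the full map. An agent at rest may remain there.

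For $K\ge1$ and $\lambda\ge0$, the shield is *$(K,\lambda)$-regular* if, for all $O,\beta,s,s'$,

$$|x^\beta(t;s)-x^\beta(t;s')|\le K(1+t)e^{\lambda t}|s-s'|\qquad(0\le t\le Nh).$$

Taking $K=\infty$ imposes no condition. We call the backups *stable* if $\lambda=0$ and $K$ is polynomial in $V$. Straight-line braking is $(1,0)$-regular (Appendix A.3).

***Slowdown.*** A collision-free trajectory is *shielded with margin* $\eta\in[0,1]$ if every state within $\eta$ of any of its sampled states is recoverable. Every execution of MPS or DMPS is shielded with margin $0$. The *slowdown* of a shield at margin $\eta$ is the supremum, over $V$-tasks, of the earliest arrival time of such a trajectory divided by $T$. We use $1/0=\infty$ and $1/\infty=0$.

## 4 The Cost of Recoverability

***Example.*** Consider a corridor that splits into two lanes at intervals of order $V$. At each split, one random lane is blocked at its far end, beyond the backup's range. An agent with the map can cross at speed $V$. A shielded agent at speed $U$ needs distance $U^2/2$ to stop, so its backup must guess about $U^2/V$ lanes correctly. This requires exponentially many distinguishable rollouts in $U^2/V$.

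**Theorem 4.1.** *Let $V\ge100$ and $\eta\in[0,1]$. Consider a $(K,\lambda)$-regular shield with $k$ backups and range $r\le V^2$. Put $R=\max\{V,r\}$ and*

$$W=\min\left\{\sqrt{R\ln(kV/\eta)},\ \ \sqrt{R\ln(kKV)}+\lambda R\right\}.$$

*There is a $V$-task with $13V\le T\le37V$ on which every trajectory shielded with margin $\eta$ has arrival time at least*

$$T\cdot\max\left\{\frac18,\ \frac{V}{2400\,W}\right\}.$$

All proofs are in Appendix A. The bound holds for every recovery horizon $N$. The first term of $W$ requires no regularity, so it also covers discontinuous backups.

For $r\le V$, a library of $k$ stable backups has slowdown $\Omega(\sqrt{V/\ln(kV)})$. Constant slowdown therefore requires $k=e^{\Omega(V)}$. With polynomially many stable backups, it requires range $\Omega(V^2/\ln V)$, which is nearly the whole stopping distance.

### 4.1 Recovery Regret

Give reward $1$ at states with $|x-g|\le1$ and reward $0$ elsewhere, and let collisions lead to an absorbing state with reward $0$. Let $\mathcal V^*$ and $\mathcal Q^*$ be the optimal value functions. Following [2], the recovery regret is

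$$RR=(1-\gamma)\,\mathbb E\sum_{i\ge0}\gamma^i\,\mathbb I_i\,\bigl[\mathcal V^*(s_i)-\mathcal Q^*(s_i,u_i)\bigr],$$

where $\mathbb I_i$ indicates a shield intervention and $u_i$ is the executed action. Always $RR\le1$.

**Corollary 4.2.** *In Theorem 4.1, let $h=1$ and $\eta=0$, and suppose that $S=V/(2400W)\ge1$. On the resulting task, set $\gamma=\exp(-1/(T\sqrt S))$. If the learned policy $\hat\pi$ satisfies $\mathcal V^*(s)-\mathcal Q^*(s,\hat\pi(s))\le\zeta$ for all $s$, then DMPS has*

$$RR\ge1-3/\sqrt S-\zeta$$

*for every planning horizon, sampling budget and critic.*

For polynomially many stable backups of range $V$, we have $S\to\infty$ as $V\to\infty$.

The proof of the $O(\gamma^n)$ bound in [2] compares the planner's output with an optimal action sequence, which presupposes that the planner may use that sequence. The bound should therefore be read relative to the optimum over recoverable trajectories. Corollary 4.2 shows that it does not extend to the unrestricted optimum for any such library.

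## 5 Unstable Backup Policies

We now construct backups that attain the lower bound. Write $p=hv$, and fix positive parameters $\kappa,a,\delta$ with $\kappa+a\le h^2$. Define

$$
\varphi(p)=\Bigl(1-\frac{\kappa}{|p|}\Bigr)_+,\qquad B(p)=\varphi(p)\,p,\qquad \chi(p)=\min\Bigl\{1,\Bigl(\frac{4|p|}{\kappa}-1\Bigr)_+\Bigr\},
$$

with $\varphi(0)=0$. The map $B$ is one step of straight-line braking. The cutoff $\chi$ vanishes for $|p|\le\kappa/4$ and equals $1$ for $|p|\ge\kappa/2$. Our backup is

$$
\beta(v)=\frac{F(hv)-hv}{h^2},\qquad F(p)=B(p)+a\,\chi(p)\sin\frac{2\pi p}{\delta},\tag{1}
$$

where the sine acts coordinatewise. It is admissible because $|F(p)-p|\le\kappa+a$. It reads neither the position nor the obstacles.

The braking term and the sine term play complementary roles. Braking brings the agent to rest. The sine term gives each velocity many closely spaced preimages. By choosing preimages backward from rest, a planner can select a velocity whose rollout follows the reference path until it stops.

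**Theorem 5.1.** *Let $V\ge4$. Each of the following shields has a single backup of the form (1).*

1. *For every $h\in[2,\sqrt V]$, there is a shield with period $h$ and $N=\lceil V/h^2\rceil+1$ whose slowdown at margin $e^{-4N}/(4(1+Nh))$ is at most $4h$. Its backup brings every state to rest in free space and satisfies*
$$|x^\beta(t;s)-x^\beta(t;s')|\le(1+t)\,e^{4\lceil t/h\rceil}|s-s'|.$$

2. *For every $\varepsilon\in(0,1/4]$, there is a $(30/\varepsilon)$-Lipschitz backup, independent of $V$, with the following property. For $h=1$ and a horizon $N\le V/\varepsilon+2$, every $V$-task has a shielded trajectory with positive margin that arrives by time $(1+2\varepsilon)T+2$.*

### 5.1 Optimal Slowdown

Choosing the period in Part 1 matches Theorem 4.1.

**Theorem 5.2.** *Let $V\ge e^{20}$, $K\in[V,\infty]$, $\lambda\ge0$ and $\eta\in[0,V^{-2}]$. Put*

$$\Phi=\max\left\{1,\ \sqrt{\frac{V}{\ln(1/\eta)}},\ \min\left\{\sqrt{\frac{V}{\ln K}},\ \frac1\lambda\right\}\right\}.$$

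*Every $(K,\lambda)$-regular shield with at most $V$ backups and range at most $V$ has slowdown at least $10^{-4}\,\Phi$ at margin $\eta$. Some $(K,\lambda)$-regular shield with one obstacle-blind backup has slowdown at most $16\,\Phi$ at that margin.*

For $K=V$ and $\eta=0$, this gives three regimes.

| Expansion rate | Optimal slowdown |
|---|---|
| $\lambda\le\sqrt{(\ln V)/V}$ | $\Theta(\sqrt{V/\ln V})$ |
| $\sqrt{(\ln V)/V}\le\lambda\le1$ | $\Theta(1/\lambda)$ |
| $\lambda\ge1$ | $\Theta(1)$ |

With no regularity assumption and margin $2^{-b}\le V^{-2}$, the optimal slowdown is $\Theta(1+\sqrt{V/b})$. Within this class, the exponentially small margin of our fast shields is therefore unavoidable.

## 6 Limitations

### 6.1 Model

The results concern exact double-integrator dynamics, static obstacles and recovery to rest. Slowdown is measured against references with unit clearance. For ranges above $V$, or libraries of superpolynomial size, we do not claim matching upper bounds. Constants are not optimized.

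### 6.2 Planning and Precision

The upper bounds show that fast trajectories satisfy the DMPS constraints. They do not show that random sampling finds these trajectories efficiently. The nearly lossless backup is also not guaranteed to stop from states the planner has not selected. Adding ordinary braking as a second backup restores the usual recoverable states.

## 7 Conclusions

For a double integrator with limited-range backups, we have determined up to constants the travel time that remains lost after perfect planning. Small libraries of stable backups lose a factor of order $\sqrt{V/\log V}$. A single unstable backup removes almost all of this loss, at the necessary price of exponential precision.

## References

[1] O. Bastani. Safe reinforcement learning with nonlinear dynamics via model predictive shielding. *ACC*, 2021.

[2] A. Banerjee, K. Rahmani, J. Biswas, I. Dillig. Dynamic model predictive shielding for provably safe reinforcement learning. *NeurIPS*, 2024.

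[3] D. D. Oh, D. P. Nguyen, H. Hu, J. F. Fisac. Provably optimal reinforcement learning under safety filtering. arXiv:2510.18082.

[4] T. Kim, A. D. Menon, A. Trivedi, D. Panagou. Backup-based safety filters: A comparative review of Backup CBF, Model Predictive Shielding, and gatekeeper. arXiv:2604.02401.

[5] S. Arora, S. Choudhury, D. Althoff, S. Scherer. Emergency maneuver library: Ensuring safe navigation in partially known environments. *ICRA*, 2015.

[6] A. Singletary, A. Swann, I. D. Jimenez Rodriguez, A. D. Ames. Safe drone flight with time-varying backup controllers. arXiv:2207.05220.

[7] T. Kim, H. Okamoto, B. Hoxha, G. Fainekos, D. Panagou. Policy Library CBF: Finite-horizon safety at runtime via parallel rollouts. arXiv:2605.16588.

[8] S. Karaman, E. Frazzoli. High-speed flight in an ergodic forest. *ICRA*, 2012.

[9] S. Choudhury, S. Scherer, J. A. Bagnell. Theoretical limits of speed and resolution for kinodynamic planning in a Poisson forest. *RSS*, 2015.

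[10] A. Majumdar, Z. Mei, V. Pacelli. Fundamental limits for sensor-based robot control. arXiv:2202.00129.

[11] R. Bowen. Entropy for group endomorphisms and homogeneous spaces. *Trans. AMS* 153, 1971.

[12] F. Colonius, C. Kawan. Invariance entropy for control systems. *SIAM J. Control Optim.* 48, 2009.

[13] E. Ott, C. Grebogi, J. A. Yorke. Controlling chaos. *Phys. Rev. Lett.* 64, 1990.

[14] S. Hayes, C. Grebogi, E. Ott. Communicating with chaos. *Phys. Rev. Lett.* 70, 1993.

[15] M. Schell, S. Fraser, R. Kapral. Diffusive dynamics in systems with translational symmetry: A one-dimensional-map model. *Phys. Rev. A* 26, 1982.

## A Supplemental Materials

### A.1 Proof of Theorem 4.1

In this subsection, subscripts on $x$ and $v$ denote coordinates. Set

$$D=12R,\qquad G=\lceil V^2/R\rceil,\qquad \ell=(G+1)D.$$

Then $GD\ge12V^2$ and $\ell\le36V^2$. For $\xi\in\{\pm1\}^G$, let $O_\xi$ be the union of:

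- the complement of the corridor $(-2,\ell+2)\times(-5,5)$;
- the *dividers* $[jD-3R,\,jD]\times[-1,1]$, for $1\le j\le G$;
- the *plugs* $\{jD\}\times\{y:\xi_jy\le0\}$, for $1\le j\le G$.

The goal is $(\ell,0)$.

**Lemma A.1.** *Each $O_\xi$ defines a $V$-task with $T=\ell/V+V\in[13V,37V]$.*

*Proof.* Let $f(0)=f(\ell)=0$, and let $f=3\xi_j$ on $[jD-3R-1,\,jD+1]$. Interpolate by half-cosines across the gaps, which have length at least $8V$. Then $|f|\le3$, $|f'|\le3\pi/(8V)\le1/2$, and $|f''|\le3\pi^2/(64V^2)\le1/(2V^2)$ almost everywhere.

Let $X(t)$ accelerate at unit rate to speed $V$, cruise, and brake at unit rate to rest at $\ell$. This takes time $T$. The curve $Y=(X,f(X))$ has speed at most $V$ and lateral acceleration at most $|f''|V^2+|f'|\le1$. Whenever it is within horizontal distance $1$ of divider $j$, its height is $3\xi_j$. Its clearance is therefore at least $1$. ∎

Every trajectory needs time at least $\sqrt{2(\ell-1)}\ge\sqrt{24}\,V\ge T/8$. Put $U=300W$. If $U>V$, this already proves the theorem, so assume $U\le V$.

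Call it the *margin case* if $W$ equals the first term in its definition, and the *regular case* otherwise. Set

$$
\rho=\begin{cases}\eta&\text{in the margin case,}\\ \bigl(K(1+U)e^{\lambda U}\bigr)^{-1}&\text{in the regular case,}\end{cases}
\qquad M=\Bigl\lfloor\frac{U^2}{48R}\Bigr\rfloor.
$$

Then $0<\rho\le1$. Since $U^2\ge48R$, we also have $(M+1)D\le U^2/2$.

A recoverable state must stop inside the corridor, so $|v|^2/2\le\ell+4$. All recoverable states thus lie in $[-37V^2,37V^2]^4$. Let $\mathcal G$ be the intersection of this cube with $\rho\mathbb Z^4$. Every point of the cube is within $\rho$ of $\mathcal G$, and $\#\mathcal G\le(V^3/\rho)^4$.

Call $\{x_1=jD-2R\}$ the $j$th *decision line*. For $s'\in\mathcal G$ and a backup $\beta$, consider the first $M$ decision lines strictly to the right of $s'$. The pair $(s',\beta)$ is *lucky* if these lines exist, its rollout meets all of them, and $\xi_jx_2>0$ when it first meets each such line $j$.

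**Lemma A.2.** *For some $\xi$, no pair is lucky.*

*Proof.* Choose $\xi$ uniformly at random. Until the rollout first meets line $j$, it remains at distance at least $2R>r$ from plugs $j,j+1,\dots$. Whether and where it first meets that line therefore depends only on $\xi_1,\dots,\xi_{j-1}$. Conditioning successively, each pair is lucky with probability at most $2^{-M}$.

We claim that

$$70R\,\bigl(\ln k+13\ln V+4\ln(1/\rho)\bigr)\le U^2.\tag{2}$$

In the margin case, the left side is at most $910R\ln(kV/\eta)\le U^2$. In the regular case, $\ln(1/\rho)\le\ln K+2\ln V+\lambda U$, so the left side is at most

$$1470R\ln(kKV)+280\lambda RU\le300U\sqrt{R\ln(kKV)}+300\lambda RU=U^2.$$

Since $M\ln2\ge U^2/(70R)-1$, inequality (2) gives $k\,(\#\mathcal G)\,2^{-M}\le e/V<1$. A union bound finishes the proof. ∎

Fix such a $\xi$.

**Lemma A.3.** *On a trajectory shielded with margin $\eta$, every sampled state with $x_1\le10V^2$ has $v_1<U+1$.*

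*Proof.* Suppose that $s$ violates this, and choose $s'\in\mathcal G$ within $\rho$ of $s$. Put $s^\circ=s'$ in the margin case and $s^\circ=s$ in the regular case. In both cases, some backup $\beta$ recovers $s^\circ$. Call its rollouts from $s^\circ$ and $s'$ the *safe rollout* and the *grid rollout*.

The safe rollout has horizontal velocity at least $U-t$ at time $t$. It cannot stop before time $U$, so $U\le Nh$. During $[0,U]$ it is collision-free and moves monotonically right by at least $U^2/2\ge(M+1)D$. The grid rollout stays within distance $1$ of it during this interval. In the margin case the two coincide, and in the regular case this follows from the choice of $\rho$.

The grid rollout starts with $x_1\in[-3,10V^2+1]$. Since $10V^2+1+(M+1)D\le GD$, the next $M$ decision lines exist. They lie within distance $MD$ of its start, and their plugs lie within $MD+2R$. Both rollouts pass all of these by time $U$.

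When the grid rollout first meets such a line $j$, the safe rollout is beside divider $j$. The safe rollout cannot change sides before passing plug $j$, so at that moment it has $\xi_jx_2>1$. The grid rollout then has $\xi_jx_2>0$. Hence $(s',\beta)$ is lucky, a contradiction. ∎

By Lemma A.3, until a shielded trajectory first reaches $x_1=10V^2$, its horizontal velocity is at most $U+1+h\le2U$. Here we used $h\le\sqrt V\le U/300$. Its arrival time is therefore at least

$$\frac{5V^2}{U}\ge\frac{TV}{8U}=\frac{TV}{2400W}.\qquad∎$$

### A.2 Proof of Corollary 4.2

From now on, subscripts denote time steps. We use the coordinates $p=hv$ and $z=x-p/2$, in which the dynamics and the input bound become

$$z_{j+1}=z_j+p_j,\qquad|p_{j+1}-p_j|\le h^2.$$

The sampled position is $x_j=(z_j+z_{j+1})/2$. We first record a general lemma.

**Lemma A.4.** *Suppose $|z_i-Y(\theta_i)|\le\alpha$ for $i=j,j+1,j+2$, where the three times $\theta_i$ lie in an interval of length $2d$. Then the path during step $j$ stays within $\alpha+d^2/2$ of the reference path $Y(\mathbb R)$.*

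*Proof.* At fraction $\tau$ of the step, the position is the convex combination

$$\tfrac12(1-\tau)^2z_j+\bigl(\tfrac12+\tau-\tau^2\bigr)z_{j+1}+\tfrac12\tau^2z_{j+2}.$$

Replacing each $z_i$ by $Y(\theta_i)$ changes it by at most $\alpha$. Expand $Y$ about the weighted mean of the $\theta_i$. The linear terms cancel. The remainder is at most half the weighted variance, and this variance is at most $d^2$. ∎

For $h=1$, the sequence $z_i=Y(i-1)$ starts at rest and is dynamically feasible. It is collision-free by Lemma A.4 with $\alpha=0$ and $d=1$. It stays at $g$ from step $\lceil T\rceil+1\le2T$ onward. Hence

$$(1-\gamma)\mathcal V^*(s_0)\ge\gamma^{2T}\ge1-2/\sqrt S.$$

By Theorem 4.1, the discounted return $\mathcal J$ of any DMPS execution satisfies

$$(1-\gamma)\mathcal J\le\gamma^{ST}=e^{-\sqrt S}\le1/\sqrt S.$$

Put $\Delta_i=\mathcal V^*(s_i)-\mathcal Q^*(s_i,u_i)$. Telescoping gives $\sum_i\gamma^i\Delta_i=\mathcal V^*(s_0)-\mathcal J$. Steps without an intervention have $\Delta_i\le\zeta$. Thus every execution satisfies

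$$(1-\gamma)\sum_i\gamma^i\,\mathbb I_i\,\Delta_i\ge1-3/\sqrt S-\zeta.\qquad∎$$

### A.3 Proof of Theorem 5.1

We analyze (1) with an additional parameter $d$, the amount of reference time that the agent covers per step. Assume

$$0<d\le1,\qquad\delta\le\min\{1/16,\ \kappa/4\},\qquad d^2+4\delta\le a,\qquad\kappa+a\le h^2.\tag{3}$$

The map $B$ is $1$-Lipschitz. To see this, let $|p|\ge|q|$. If $|q|\le\kappa$, then $|B(p)-B(q)|=(|p|-\kappa)_+\le|p-q|$. Otherwise,

$$B(p)-B(q)=\Bigl(1-\frac\kappa{|p|}\Bigr)(p-q)+\frac{\kappa}{|p|}\,(|p|-|q|)\,\frac q{|q|},$$

which has norm at most $|p-q|$.

It follows that $F$ is $L$-Lipschitz for any $L\ge1+2\pi a/\delta+4a/\kappa$. Velocities are linear between samples, so integration gives

$$|x^\beta(t;s)-x^\beta(t;s')|\le(1+t)L^{\lceil t/h\rceil}|s-s'|.\tag{4}$$

The same calculation with $F=B$ shows that plain braking is $(1,0)$-regular.

**Lemma A.5 (Preimages).** *Suppose that $|q-w|\le\delta$, that $|p'-B(w)|\le d^2+2\delta$, and that $p'=0$ if $|w|\le\kappa$. Then $F(p)=p'$ for some $p$ with $|p-q|\le\delta$. If $q=0$, one may take $p=0$.*

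*Proof.* Let $c$ be a nearest point of $\delta\mathbb Z^2$ to $q$.

Suppose first that $|q|<\kappa/2+\delta$. Then $|w|\le\kappa$ and $|c|\le\kappa$. Thus $p'=0=F(c)$, and we take $p=c$. This covers $q=0$.

Otherwise, consider the square $Q=c+[-\delta/4,\delta/4]^2$. Every $p\in Q$ satisfies $|p-q|\le\delta$, $\chi(p)=1$ and $|p'-B(p)|\le d^2+4\delta\le a$. Hence

$$p\longmapsto c+\frac\delta{2\pi}\arcsin\frac{p'-B(p)}a,$$

with the arcsine taken coordinatewise, maps $Q$ continuously into itself. Brouwer's theorem gives a fixed point, and this point satisfies $F(p)=p'$. ∎

**Lemma A.6 (Stopping along the reference).** *If $|z-Y(\theta)|\le\delta$, there is a $p$ such that:*

1. *$|z+p-Y(\theta+d)|\le\delta$;*
2. *the rollout from $(z,p)$ is at rest from step $\lceil dV/\kappa\rceil$ onward and stays within $11/16$ of the reference path.*

*If $z=0$ and $\theta=-d$, one may take $p=0$.*

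*Proof.* We first slow the reference to a stop. Put $\theta_0=\theta$ and $d_0=d$, and define

$$\theta_{j+1}=\theta_j+d_j,\qquad w_j=Y(\theta_{j+1})-Y(\theta_j),\qquad d_{j+1}=\varphi(w_j)\,d_j.$$

Write $w_j=d_j\mu_j$, where $\mu_j=\int_0^1Y'(\theta_j+\tau d_j)\,d\tau$. The arguments of $Y'$ in $\mu_{j+1}$ and $\mu_j$ differ by $(1-\tau)d_j+\tau d_{j+1}\le d$. Since $B(w_j)=d_{j+1}\mu_j$, we obtain

$$|w_{j+1}-B(w_j)|=d_{j+1}|\mu_{j+1}-\mu_j|\le d^2.\tag{5}$$

As long as $|w_j|>\kappa$, the bound $|w_j|\le Vd_j$ gives $0<d_{j+1}\le d_j-\kappa/V$. There is therefore a first index $J$ with $|w_J|\le\kappa$, and $J<dV/\kappa$. For $j>J$, both $d_j$ and $w_j$ vanish.

Next, we construct an exact orbit backward. Start with $p_{J+1}=0$ and $e_{J+1}=0$. For $j=J,J-1,\dots,1$, apply Lemma A.5 with

$$w=w_j,\qquad q=w_j-e_{j+1},\qquad p'=p_{j+1}.$$

Call the result $p_j$, and set $e_j=p_j-q=e_{j+1}+p_j-w_j$. This maintains

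$$|e_j|\le\delta,\qquad|p_j-w_j|\le2\delta.$$

These bounds and (5) give the first two hypotheses of Lemma A.5 at the next application. The third holds because, among indices $j\le J$, only $j=J$ has $|w_j|\le\kappa$.

Finally, apply Lemma A.5 with $w=w_0$, $q=Y(\theta+d)-z$ and $p'=p_1$. This is allowed because $|q-w_0|=|z-Y(\theta)|\le\delta$. The result $p=p_0$ satisfies claim 1. If $z=0$ and $\theta=-d$, then $q=0$, so we may take $p=0$.

The rollout from $(z,p)$ has step velocities $p_0,\dots,p_J,0,0,\dots$, and $J+1\le\lceil dV/\kappa\rceil$. For $1\le j\le J+1$,

$$z_j-Y(\theta_j)=\bigl(z_1-Y(\theta_1)\bigr)+e_1-e_j.$$

Both $z_j$ and $\theta_j$ are constant afterward. Thus $|z_j-Y(\theta_j)|\le3\delta$ for all $j\ge0$. By Lemma A.4, the rollout stays within $3\delta+d^2/2\le11/16$ of the reference path. ∎

**Lemma A.7.** *Assume (3) and let $N=\lceil dV/\kappa\rceil+1$. Every $V$-task has a trajectory that arrives by time $h(T/d+2)$ and is shielded with margin*

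$$\eta_0=\frac{\min\{1,\kappa\}}{4(1+Nh)L^N}.$$

*Proof.* Start from $z_0=0$. At step $i$, choose $p_i$ by Lemma A.6 with $z=z_i$ and $\theta=(i-1)d$, taking $p_0=0$. Set $z_{i+1}=z_i+p_i$. Claim 1 of that lemma maintains $|z_i-Y((i-1)d)|\le\delta$. Therefore

$$|p_{i+1}-p_i|=|z_{i+2}-2z_{i+1}+z_i|\le d^2+4\delta\le h^2,$$

so the trajectory is dynamically feasible. It starts at rest at the origin and is collision-free by Lemma A.4. At step $\lceil T/d\rceil+1$, its position is within $\delta$ of $g$.

Now perturb any sampled state $(x_i,v_i)$ by at most $\eta_0$. By (4), the rollout moves by at most $1/4$ during $[0,Nh]$. It stays within $15/16$ of the reference path and hence avoids $O$.

After $N-1$ steps, the unperturbed rollout is at rest. The perturbed one then has $|p|\le L^{N-1}h\eta_0\le\kappa/4$. Since $F$ vanishes on that set, it is at rest at step $N$. ∎

With these lemmas, we prove the two parts of the theorem.

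*Proof of Part 1.* Take

$$\kappa=h^2/2,\qquad a=d=1/2,\qquad\delta=1/16.$$

Since $h\ge2$, we have $\kappa\ge2$, and (3) holds. We may take $L=e^4$, because $2+16\pi<e^4$. Equation (4) gives the separation bound. Lemma A.7 gives the stated horizon and margin, with arrival time at most $h(2T+2)\le4hT$.

It remains to check that every state comes to rest. Note that $a\le\kappa/4$. If $|p|>\kappa$, then $|F(p)|\le|p|-3\kappa/4$. If $|p|\le\kappa$, then $|F(p)|\le\kappa/4$, so $F(F(p))=0$. ∎

*Proof of Part 2.* Take

$$h=1,\qquad\kappa=\varepsilon,\qquad a=1-\varepsilon,\qquad\delta=\varepsilon/4,\qquad d=\sqrt{1-2\varepsilon}.$$

These values satisfy (3). The backup $\beta(v)=F(v)-v$ has Lipschitz constant at most $2+(8\pi+4)/\varepsilon\le30/\varepsilon$. For $\varepsilon\le1/4$ we have $(1+2\varepsilon)^2(1-2\varepsilon)\ge1$, so $1/d\le1+2\varepsilon$. Lemma A.7 completes the proof. ∎

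### A.4 Proof of Theorem 5.2

*Lower bound.* Apply Theorem 4.1 with $R=V$. The assumptions give $\ln(kV/\eta)\le2\ln(1/\eta)$ and $\ln(kKV)\le3\ln K$. Hence

$$\frac VW\ge\max\left\{\sqrt{\frac V{2\ln(1/\eta)}},\ \frac12\min\left\{\sqrt{\frac V{3\ln K}},\ \frac1\lambda\right\}\right\}.$$

The slowdown is therefore at least $\max\{1/8,\ V/(2400W)\}\ge\Phi/9600$.

*Upper bound.* Apply Part 1 of Theorem 5.1 with $h=4\Phi$. This period is allowed because $1\le\Phi\le\sqrt{V/\ln V}$ and $\ln V\ge20$. The slowdown is at most $16\Phi$, and

$$4N\le\frac V{4\Phi^2}+8,\qquad1+Nh\le1+\frac Vh+2h\le V.$$

We first check the margin. If $\eta>0$, then $V/\Phi^2\le\ln(1/\eta)$, so the margin is at least $e^{-8}\eta^{1/4}/(4V)$. This is at least $\eta$, because $\eta^{-3/4}\ge V^{3/2}\ge4e^8V$.

We next check regularity. If $\Phi\ge1/\lambda$, then

$$e^{4\lceil t/h\rceil}\le e^4e^{t/\Phi}\le Ke^{\lambda t}.$$

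Otherwise $\Phi\ge\sqrt{V/\ln K}$, and for $t\le Nh$,

$$e^{4\lceil t/h\rceil}\le e^{4N}\le e^8K^{1/4}\le K.$$

In both cases, the shield is $(K,\lambda)$-regular. ∎
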